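# The Price of Re-Estimating a Partner's Type: Horizon Bounds for Memoryless Adaptive Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study AI agents that cooperate with an unknown user by feeding a running estimate of her type into a memoryless policy, as in the framework of Ghosh et al. (2019). Their loss bound $B(\epsilon)$ concerns a best response to one fixed $\epsilon$-accurate estimate. We ask what any training procedure can guarantee, from the worst initial state, when the estimate stays $\epsilon$-accurate but changes in a worst-case way. With $H$ the effective horizon, the answer for deterministic policies is $\Theta(B(H\epsilon))$, already for one-dimensional types. For randomized policies, up to logarithmic factors, it is $B(\sqrt H\epsilon)$ when the dimension is fixed and the number of states is polynomial in $H$, and $B(H\epsilon)$ without size restrictions. Two new rules for selecting from a pool of best responses attain these rates. The lower bounds assume large $H$, small $\epsilon$, and user influence at most $1/H$. They cover types that affect only rewards, for which the horizon exponent rises from $1$ to $3/2$ or $2$.

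## 1 Introduction

An assistant that meets a new user must act while it is still learning about her. A common design trains a policy $\psi(s,\theta)$ for every user type $\theta$ and, after deployment, supplies it with the latest estimate of the type. Ghosh et al. [1] formalize this design and instantiate it as AdaptPool and AdaptDQN. They bound the loss of a best response to an $\epsilon$-accurate estimate by a quantity of order

$$B(\epsilon)=\alpha H\epsilon+\mathcal I H^2\sqrt{2\beta\epsilon},\qquad H=\frac1{1-\gamma}.$$

Here $\alpha$ and $\beta$ measure the smoothness of the rewards and of the user's behavior, and $\mathcal I$ is her influence on the dynamics.

This guarantee evaluates the policy selected at one time step as if it were followed forever. The deployed agent, however, selects again at every step. An estimate can remain accurate while moving enough to make the agent repeatedly undo its own progress.

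In this paper, we determine how far better training can remove this effect. The table gives the worst-case loss over instances, initial states and $\epsilon$-accurate estimates. The lower bounds in it hold for $H\ge10^4$ and $\alpha\epsilon,\beta\epsilon,\mathcal I\le 1/H$. A tilde hides powers of $\log H$.

| Policy | Instances | Loss | Case $\mathcal I=0$ |
|---|---|---|---|
| Best response to a frozen estimate [1] | all | $O(B(\epsilon))$ | $\alpha\epsilon H$ |
| Best response to the current estimate | all | $\Theta(H\min\{1,B(\epsilon)\})$ | $\alpha\epsilon H^2$ |
| Best deterministic $\psi$ | all | $\Theta(B(H\epsilon))$ | $\alpha\epsilon H^2$ |
| Best randomized $\psi$ | fixed dimension, $\mathrm{poly}(H)$ states | $\widetilde\Theta(B(\sqrt H\epsilon))$ | $\alpha\epsilon H^{3/2}$ |
| Best randomized $\psi$ | all | $\widetilde\Theta(B(H\epsilon))$ | $\alpha\epsilon H^2$ |

Our main contributions are as follows:

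- We prove lower bounds for **every** policy $\psi(s,\theta)$, however it is trained (Theorems 2 and 3). No such policy retains the guarantee $O(B(\epsilon))$.
- We give a deterministic selection rule with loss $O(B(H\epsilon))$ on every instance (Theorem 4).
- We give a randomized rule that replaces $H\epsilon$ by $\sqrt H\epsilon$, up to factors in the dimension and logarithms (Theorem 5). On small instances, randomization therefore reduces the inflation of the error quadratically, and no more.

## 2 The Problem Setup

### 2.1 The model

We use the model of [1], with rewards in $[0,1]$ and finite state and action sets. The user $\mathcal A^x$ has a type $\theta$ in a compact set $\Theta\subset\mathbb R^d$ and follows a policy $\pi^x_\theta$. The AI agent $\mathcal A^y$ faces an MDP with states $S$, rewards $R_\theta$, discount factor $\gamma$, and transitions

$$T_\theta(\cdot\mid s,a)=\mathbb E_{a^x\sim\pi^x_\theta(\cdot\mid s)}\,T^{x,y}(\cdot\mid s,a,a^x).$$

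An *instance* satisfies the following for all arguments, where $\|\cdot\|$ is the Euclidean norm:

- $|R_\theta(s,a)-R_{\theta'}(s,a)|\le\alpha\|\theta-\theta'\|$;
- $\mathrm{KL}\big(\pi^x_\theta(\cdot\mid s);\pi^x_{\theta'}(\cdot\mid s)\big)\le\beta\|\theta-\theta'\|$;
- $\|T^{x,y}(\cdot\mid s,a,a^x)-T^{x,y}(\cdot\mid s,a,\tilde a^x)\|_1\le\mathcal I$.

We write $V_\theta$ for the optimal value function and $\pi_\theta$ for a deterministic policy that is optimal from every state.

The function $B$ is nondecreasing and concave with $B(0)=0$, so $B(tx)\le tB(x)$ for $t\ge1$. We assume $B(\epsilon)>0$, since otherwise the problem is trivial. We call a radius $x$ **admissible** if $\alpha x\le1$, $\beta x\le1$ and $\mathcal IH\le1$. Admissibility is needed only for lower bounds.

### 2.2 Utility of agent $\mathcal A^y$

An adaptive policy $\psi$ is a Borel map from $S\times\Theta$ to distributions over actions. At time $t$ the agent receives an estimate $\theta_t\in\Theta$ and plays $a_t\sim\psi(s_t,\theta_t)$.

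An inference procedure chooses $\theta_t$, possibly at random, from the history up to $s_t$. It is *$\epsilon$-accurate for $\theta$* if $\|\theta_t-\theta\|\le\epsilon$ at all times. For an initial distribution $\mathcal D_0$, define

$$\mathrm{Loss}(\psi;\mathcal D_0)=\sup\ \mathbb E\Big[V_\theta(s_1)-\sum_{t\ge1}\gamma^{t-1}R_\theta(s_t,a_t)\Big].$$

The supremum ranges over types $\theta$ and procedures that are $\epsilon$-accurate for $\theta$. As in Corollary 3 of [1], accuracy is the only assumption on inference.

Let $\mathrm{Loss}(\psi)$ be the largest loss over initial states. This is the criterion for an agent that cannot choose the state at which its estimates become accurate. Following one fixed $\epsilon$-accurate best response loses at most $2B(\epsilon)$ from every state (Lemma 6). Following the current one can be worse by a factor of $H$.

**Theorem 1.** *The policy $\psi(s,\theta')=\pi_{\theta'}(s)$ has $\mathrm{Loss}(\psi)\le2HB(\epsilon)$ on every instance. If $H\ge2$ and $\epsilon$ is admissible, there is a six-state instance with $\Theta=\{0,\epsilon\}$ on which*

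$$\mathrm{Loss}(\psi)\ge H\min\{1/2,\ B(\epsilon)/136\}.$$

This policy is AdaptPool with every type in its pool. The upper bound is the classical argument of [2]. All proofs are in the appendices.

## 3 Limits of Robust Policies

Theorem 1 concerns one policy. A designer could instead smooth the policy, or use the state as a record of earlier decisions. Two questions arise:

- **Q.1** How much can such training achieve on small instances?
- **Q.2** How much can it achieve if, like $B$, the guarantee may not depend on $d$ or $|S|$?

Below, $c_0>0$ is a universal constant. Each instance is fixed before $\psi$ is chosen, and the training procedure may know the instance completely.

**Theorem 2.** *Let $H\ge10^4$. For each statement below there is an instance with $d=1$, two actions per agent, and at most $H$ states for which it holds.*

*(a) If $H\epsilon$ is admissible, every deterministic $\psi$ has $\mathrm{Loss}(\psi)\ge c_0B(H\epsilon)$.*

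*(b) If $\sqrt H\epsilon$ is admissible, every $\psi$ has $\mathrm{Loss}(\psi)\ge c_0B(\sqrt H\epsilon)$.*

*(c) If $H\epsilon$ is admissible, there is a fixed $\mathcal D_0$ such that every $\psi$ has $\mathrm{Loss}(\psi;\mathcal D_0)\ge c_0B(H^{1/4}\epsilon)$.*

Part (a) applies to AdaptDQN whatever its network learns, since it plays an action of maximal Q-value.

The instance is a corridor with a goal at each end. A random walk cannot cross a block of about $\sqrt H$ sites quickly in both directions. As the estimate moves from one extreme to the other, each block must reverse its slow direction. If there are more blocks than steps of size $\epsilon$, two blocks reverse at the same step, and the agent can be held between them.

For Q.2, even randomization and a known initial state give little help.

**Theorem 3.** *Let $H\ge10^4$ and let $H\epsilon$ be admissible. There is an instance with two actions per agent, $d,|S|\le2^H$, and a fixed initial state from which every $\psi$ has loss at least $c_0B(H\epsilon/\ln H)$.*

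This instance is a tree. Until a leaf is reached, the state records the time and all earlier decisions, so a clock would not help. The proof uses concentration of measure to make the agent's choices almost independent of the type.

## 4 Training Procedures

Both procedures store best responses $\pi_k$ and their values $V_k$ for a finite pool of types $k\in\Theta^{\rm train}\subseteq\Theta$. They differ from AdaptPool in letting the selection depend on the state.

### 4.1 Training procedure AdaptOptimistic

**Architecture of the policy.** Let the pool be a $\delta$-cover of $\Theta$ with $\delta=H\epsilon$, and put $\Lambda=2B(\delta)/\delta$. Given $(s,\theta_t)$, play $\pi_k(s)$ for

$$k\in\arg\max_{j\in\Theta^{\rm train}}\big\{V_j(s)-\Lambda\|j-\theta_t\|\big\},$$

breaking ties in a fixed order.

**Guarantees.** This deterministic rule matches Theorem 2(a), and it matches Theorem 3 up to a logarithm.

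**Theorem 4.** *On every instance, AdaptOptimistic has $\mathrm{Loss}(\psi)\le14B(H\epsilon)$.*

### 4.2 Training procedure AdaptMix

**Training process.** Set

$$L=\ln(8|S|H),\qquad \delta=176\,d\sqrt{HL}\,\epsilon,\qquad\lambda=4d/\delta,\qquad\Delta=2B(6\delta).$$

Let the pool be a maximal $\delta$-separated subset of $\Theta$. For pool types $j,k$, compute

$$P_k(s,\cdot)=T_k(\cdot\mid s,\pi_k(s)),\qquad G_k=(\mathrm{Id}-\gamma P_k)^{-1},$$

$$a_{jk}(s)=V_j(s)-R_j(s,\pi_k(s))-\gamma\,(T_jV_j)(s,\pi_k(s))\ \ge0.$$

Thus $a_{jk}(s)$ is what type $j$ loses from one action of $\pi_k$ at $s$.

**Architecture of the policy.** Let $u$ be the uniform row vector on $S$. For $\theta\in\Theta$, define probabilities $w_k\propto e^{-\lambda\|k-\theta\|}$ on the pool, and

$$K_\theta=\frac1\Delta\sum_{j,k}w_jw_k\,G_k\,\mathrm{diag}(a_{jk}),\qquad \rho_\theta=\sum_{i\ge0}2^{-i}uK_\theta^i,$$

$$\mu_{\theta,k}=w_k\,\rho_\theta G_k,\qquad q_k(s,\theta)=\frac{\mu_{\theta,k}(s)}{\sum_j\mu_{\theta,j}(s)}.$$

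Given $(s,\theta_t)$, draw $k$ with probability $q_k(s,\theta_t)$ and play $\pi_k(s)$.

The rule favors pool members that often visit the current state. Visits are counted from the starting weights $\rho_\theta$, which add mass wherever disagreement within the pool is costly. This extra mass keeps the agent from lingering in those states.

**Guarantees.** For fixed $d$ and polynomially many states, the next bound matches Theorem 2(b) up to a factor $O(\log^{3/2}H)$.

**Theorem 5.** *On every instance with $L\le H$, AdaptMix has*

$$\mathrm{Loss}(\psi)\le200\,L\,B\big(176\,d\sqrt{HL}\,\epsilon\big).$$

## 5 Inference Procedure

In Algorithm 1 of [1], inference uses only observations made before time $t$. The procedures in our lower bounds respect this restriction. In Theorem 2 they output at most two distinct values.

These procedures are worst cases, chosen for the given policy and true type. We do not claim that any particular statistical estimator behaves this way.

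An agent that stores one accurate estimate and ignores later ones loses at most $2B(\epsilon)$. The experiments in [1] update the estimate only between episodes, which avoids switching within an episode. Our results show that a guarantee of order $B(\epsilon)$ needs such memory, or some assumption on inference beyond accuracy.

## 6 Related Work

**Acting on an estimated type.** The closest work is [1]. Conditioning a policy on an online parameter estimate also appears in [3]. Singh and Yee [2] bound the loss of acting greedily on approximate values. Bozkurt et al. [4] give upper bounds for certainty-equivalent policies, including those using a running parameter estimate. These bounds analyze a prescribed policy. We optimize over all policies $\psi(s,\theta)$.

**Perturbed observations.** Our problem is a state-adversarial MDP in the sense of Zhang et al. [5], with state $(s,\theta)$ and only $\theta$ perturbed. They show that randomization can help, and they bound the damage to a given policy by its sensitivity. In control theory, it is known that small measurement noise can trap memoryless feedback, and that clocks or hysteresis can repair it [6, 7]. We are not aware of earlier minimax horizon rates for our setting.

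**Borrowed techniques.** Lemma 8 is a form of the commute-time identity [8]. Theorem 3 uses the inequality of Talagrand and Maurey [9, 10], in the spirit of concentration-based attacks on classifiers [11]. AdaptOptimistic resembles generalized policy improvement [12]. AdaptMix combines the conversion of mixtures into Markov policies [13] with exponential weights [14]. Its $\sqrt H$ arises as in advanced composition for differential privacy [15].

## 7 Conclusions

For memoryless adaptive policies and admissible parameters, re-estimation multiplies the effective error by about $H$. Randomization reduces this factor to about $\sqrt H$ on small instances, but not in general.

Apart from logarithmic factors, two cases remain open. For small instances with $\mathcal D_0$ known during training, we place the factor only between $H^{1/4}$ and $\widetilde O(\sqrt H)$. For $\mathcal I>1/H$, our upper bounds still hold, but our lower bounds apply only with $\mathcal I$ replaced by $1/H$.

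## A Proof of Theorem 1

### A.1 Nearby types

The first lemma is the simulation argument used in [1].

**Lemma 6.** *Let $x=\|\theta-\theta'\|$.*

1. *For all $s,a$, we have $\|T_\theta(\cdot\mid s,a)-T_{\theta'}(\cdot\mid s,a)\|_1\le B(x)/H^2$.*
2. *For $V:S\to[0,H]$, the functions $R_\theta+\gamma T_\theta V$ and $R_{\theta'}+\gamma T_{\theta'}V$ differ by at most $B(x)/H$.*
3. *The values of any stationary policy under $\theta$ and $\theta'$ differ by at most $B(x)$. So do the optimal values and the optimal Q-values.*

*Proof.* By Pinsker's inequality, the two users' actions can be coupled to differ with probability at most $\sqrt{2\beta x}$. The transition laws therefore differ by at most $\mathcal I\sqrt{2\beta x}\le B(x)/H^2$. The difference in (2) is at most $\alpha x+H\mathcal I\sqrt{2\beta x}=B(x)/H$. Part (3) follows from (2), since the Bellman operators are $\gamma$-contractions. ∎

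### A.2 Goal states

One construction lets us treat both terms of $B$ together.

**Lemma 7.** *Let $H\ge2$, let $x>0$ be admissible, and put $b=B(x)/34$. Let $f:\Theta\to[0,1]$ be $(1/x)$-Lipschitz. Using two auxiliary absorbing states, one can build a state that satisfies the conditions of Section 2.1 and has value $H/2+bf(\theta)$, whatever $\mathcal A^y$ does.*

*Proof.* For $\zeta\in[0,1]$, put $\eta=\zeta\alpha x/2$ and $z=\zeta\sqrt{\beta x}/4$. The state pays $1/2+\eta f(\theta)$. The user plays action $1$ with probability $1/2+zf(\theta)$ and action $0$ otherwise. With probability $\mathcal I/2$, the process moves to an absorbing state whose reward equals her action. Otherwise it stays.

The influence is $\mathcal I$, and the reward lies in $[0,1]$ and is $\alpha$-Lipschitz. The user's probability lies in $[1/2,3/4]$. Bounding KL by $\chi^2$ gives

$$\mathrm{KL}\le\tfrac{16}3z^2|f(\theta)-f(\theta')|^2\le\beta\|\theta-\theta'\|.$$

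The value of the state is

$$\frac H2+f(\theta)\,\frac{\eta+\gamma\mathcal IHz/2}{1-\gamma+\gamma\mathcal I/2}.$$

The denominator is at most $3/(2H)$, and $\gamma\ge1/2$. At $\zeta=1$ the fraction is therefore at least $\alpha Hx/3+\mathcal IH^2\sqrt{\beta x}/24\ge b$. It is linear in $\zeta$, so some $\zeta$ makes it equal to $b$. ∎

Our instances consist of such *goals* $y$, with functions $f_y$ and shared absorbing states, together with *transit states*. In a transit state, the action of $\mathcal A^y$ determines the next state, and the reward is $1/2-c$ for a constant $c\in[0,1/2]$. The user acts uniformly at random in transit and absorbing states.

Suppose goal $Y$ is entered after $\tau$ steps, with $\tau=\infty$ allowed. The expected return then exceeds $H/2$ by the *surplus*

$$\mathbb E\big[\gamma^\tau bf_Y(\theta)-cH(1-\gamma^\tau)\big].\tag{1}$$

A *corridor of radius $x$* has transit sites $1,\dots,n$ and actions left and right. Its goals lie at $0$ and $n+1$, with $f_0(\theta)=1-\theta/x$ and $f_{n+1}(\theta)=\theta/x$.

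### A.3 Putting it together

By Lemma 6(3), each action $\pi_{\theta_t}(s)$ is within $2B(\epsilon)$ of optimal in the true Q-function. Summing with discounting gives the upper bound.

For the lower bound, take the corridor with $n=2$, $x=\epsilon$, $\Theta=\{0,\epsilon\}$ and $c=\min\{1/2,b/4\}$.

For type $\epsilon$, moving straight to the right goal has surplus at least $\gamma^2b-c(1+\gamma)>-c$, and any delay lowers it. Never reaching that goal gives at most $-c$. Thus $\pi_\epsilon$ moves right at both sites. By symmetry, $\pi_0$ moves left at both.

Let the true type be $0$, start at site $1$, and use the estimates $\epsilon,0,\epsilon,0,\dots$. The agent never reaches a goal, so its surplus is $-cH$. The optimal surplus is $\gamma b-c\ge0$. ∎

## B Proof of Theorem 2

Take a corridor of radius $x=m\epsilon$ with $\Theta=[0,m\epsilon]$. Divide it into $m+1$ blocks of $w$ sites, separated by gaps of two sites, so that $n=(m+1)w+2m$. Write

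$$\ell=\mathbb E[\gamma^\tau\mathbf 1\{Y=0\}],\qquad r=\mathbb E[\gamma^\tau\mathbf 1\{Y=n+1\}].$$

### B.1 Every block is slow in one direction

Fix $\psi$ and an estimate $\theta'$. Consider walks that follow $\psi(\cdot,\theta')$ inside a given block and behave arbitrarily elsewhere.

- The block is *right-closed* under $\theta'$ if $r\le1/16$ for every such walk that starts at or to the left of its first site.
- It is *left-closed* under $\theta'$ if $\ell\le1/16$ for every such walk that starts at or to the right of its last site.

**Lemma 8.** *Suppose that $w\ge\sqrt{32H}$, or that $\psi$ is deterministic and $w=1$. Under each estimate, every block is left-closed or right-closed.*

*Proof.* Relabel sites so that the block is $1,\dots,w$, and let $p_z$ be the probability of moving right at $z$. If some $p_z$ is $0$ or $1$, one direction is impassable. This covers deterministic policies.

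Otherwise, set $\omega_0=1$ and $\omega_z=\omega_{z-1}p_z/(1-p_z)$, so that $p_z=\omega_z/(\omega_{z-1}+\omega_z)$. For $0\le z\le w$, define

$$u_z=\frac1{\omega_z}\sum_{y=1}^z(\omega_{y-1}+\omega_y),\qquad v_z=\frac1{\omega_z}\sum_{y=z+1}^w(\omega_{y-1}+\omega_y).$$

Then $u_0=v_w=0$, and for $1\le z\le w$,

$$p_zu_z-(1-p_z)u_{z-1}=1,\qquad(1-p_z)v_{z-1}-p_zv_z=1.$$

By Cauchy–Schwarz,

$$\sum_{z=0}^w(u_z+v_z)\ge\Big(\sum_{z=0}^w\frac1{\omega_z}\Big)\Big(\sum_{z=0}^w\omega_z\Big)\ge(w+1)^2\ge32H.$$

Suppose $U:=\sum_zu_z\ge16H$. Define $\varphi(z)=\sum_{0\le y\le\min\{z-1,w\}}u_y$. This function is $0$ for $z\le1$ and equals its maximum $U$ for $z\ge w+1$. Its expected increment is $1$ inside the block, and at most $0$ outside under either action.

For a walk $(X_t)$ with $X_0\le1$, summing the increments with discounting gives

$$\mathbb E[\gamma^{\tau\wedge t}\varphi(X_{\tau\wedge t})]\le H\quad\text{for all }t.$$

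Hence $Ur\le H$, and the block is right-closed. If instead $\sum_zv_z\ge16H$, the mirror argument shows that it is left-closed. ∎

### B.2 Two blocks form a trap

**Lemma 9.** *Under the hypothesis of Lemma 8, one of the following holds.*

1. *With type and estimate $0$, starting at site $n$, we have $\ell\le1/16$.*
2. *With type and estimate $m\epsilon$, starting at site $1$, we have $r\le1/16$.*
3. *For some type and $\epsilon$-accurate inference procedure, starting at the last site of one of the first $m$ blocks, we have $\ell,r\le1/16$.*

*Proof.* If some block is left-closed under $0$, then (1) holds. If some block is right-closed under $m\epsilon$, then (2) holds.

Otherwise, Lemma 8 shows that every block is left-closed under $m\epsilon$. Assign to each block the least integer $i\ge0$ for which it is left-closed under $i\epsilon$. Then $1\le i\le m$, and the block is right-closed under $(i-1)\epsilon$. Two of the $m+1$ blocks receive the same $i$.

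Let the true type be $i\epsilon$, and start at the last site $z$ of the left one of these two blocks. Put $\theta_1=i\epsilon$. Afterwards, output $i\epsilon$ if $s_{t-1}\le z+1$, and $(i-1)\epsilon$ otherwise.

Because of the gaps, the estimate is always $i\epsilon$ inside the left block and always $(i-1)\epsilon$ inside the right block. This gives (3). ∎

### B.3 Putting it together

In each case of Lemma 9, we have $\mathbb E[\gamma^\tau bf_Y(\theta)]\le b/16$. For every type, one of the goals has $f_y\ge1/2$. Each instance below has $n+4\le H$ states.

**Parts (a) and (b).** Set $c=0$.

- For (a), take $w=1$ and $m+1=\lfloor H/6\rfloor$. Then $m\ge H/7$.
- For (b), take $w=\lceil\sqrt{32H}\rceil$ and $m+1=\lfloor\sqrt H/12\rfloor$. Then $w+2\le6\sqrt H$ and $m\ge\sqrt H/16$.

In both cases $m\epsilon$ is admissible and $n\le H/2$. Hence $\gamma^n\ge1/2$, and the optimal surplus from every site is at least $b/4$. The loss is at least $3b/16$, where $b=B(m\epsilon)/34$. Concavity of $B$ gives both claims.

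**Part (c).** Take $w=\lceil\sqrt{32H}\rceil$, $m+1=\lfloor H^{1/4}/5\rfloor$ and $c=mb/H$. Then $m\ge H^{1/4}/15$ and $(m+1)n/H\le1/4$. Admissibility of $H\epsilon$ gives

$$34c=\alpha m^2\epsilon+\mathcal IH\sqrt{2\beta m^3\epsilon}\le1+\sqrt2,$$

so $c\le1/2$. By (1), walking straight to the better goal has surplus at least

$$b/2-(1-\gamma^n)(m+1)b\ge b/4.$$

Let $\mathcal D_0$ put mass $1/3$ on each of sites $1$ and $n$. Spread the remaining mass uniformly over the last sites of the first $m$ blocks.

In cases (1) and (2), a start of probability $1/3$ loses at least $3b/16$. In case (3), $\mathbb E\gamma^\tau\le1/8$, so by (1) a start of probability $1/(3m)$ loses at least $7mb/8$. All other starts have nonnegative loss. Thus $\mathrm{Loss}(\psi;\mathcal D_0)\ge b/16$, and concavity of $B$ finishes the proof. ∎

## C Proof of Theorem 3

We use the following inequality [9, 10]. Let $X\in\mathbb R^d$ have independent coordinates with density $e^{-|z|}/2$, and let $\mathbb B_p$ be the unit $\ell_p$ ball. For every Borel set $E$ of positive probability and every $t>0$,

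$$\Pr\big[X\notin E+6\sqrt t\,\mathbb B_2+9t\,\mathbb B_1\big]\le e^{-t}/\Pr[X\in E].$$

Since $\mathbb B_1\subseteq\mathbb B_2$, it follows that when $t\ge1$ and $\Pr[X\in E]\ge1/2$,

$$\Pr[\mathrm{dist}(X,E)\ge16t]\le2e^{-t}.\tag{2}$$

**The instance.** Set

$$n=\lfloor H/4\rfloor,\qquad t=\ln(32n),\qquad\sigma=\frac\epsilon{16t},\qquad x=\frac{\sigma n}2.$$

Then $H\epsilon/(200\ln H)\le x\le H\epsilon$, so $x$ is admissible.

Take a binary tree of depth $n$ with $c=0$. Precede each internal node by a waiting state, so that the previous state tells the inference procedure which node comes next. The $d=2^n$ leaves are goals, with $\Theta=[0,x]^d$ and $f_y(\theta)=\theta_y/x$. Start at the root's waiting state. Every policy reaches a leaf in $2n$ steps, and $\gamma^{2n}\ge1/2$.

**A random type.** Obtain $\theta(X)$ by clipping each coordinate of $\sigma X$ to $[0,x]$. This map is $\sigma$-Lipschitz. Every fixed leaf has $\mathbb Ef_y(\theta(X))\le1/n$, whereas

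$$\mathbb E\max_yf_y(\theta(X))\ge1-\big(1-\tfrac12e^{-n/2}\big)^{2^n}\ge\tfrac{15}{16}.$$

**The estimates.** Fix $\psi$. For an internal node $v$, let $p_v(X)$ be the probability of moving right under $\psi(v,\theta(X))$, and let $m_v$ be a median of $p_v(X)$.

Call $v$ *bad for $X$* if $X$ is at distance at least $16t$ from $\{p_v\ge m_v\}$ or from $\{p_v\le m_v\}$. By (2), each node is bad with probability at most $4e^{-t}=1/(8n)$.

If $v$ is not bad, there are two estimates within $\epsilon$ of $\theta(X)$ whose probabilities of moving right lie on either side of $m_v$. Let inference randomize between them so that the agent moves right with probability exactly $m_v$. At all other states, let it output the true type.

**Putting it together.** Consider a reference walk that moves right with probability $m_v$ at every node, independently of $X$. Let $Y^\circ$ be its leaf. We can couple the agent to this walk until the walk meets a bad node. For every $X$, the loss under type $\theta(X)$ is therefore at least

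$$\gamma^{2n}b\Big(\max_yf_y-\mathbb E[f_{Y^\circ}\mid X]-\Pr[\text{the walk meets a bad node}\mid X]\Big).$$

The walk is independent of $X$ and visits $n$ internal nodes. The average of the bracket over $X$ is thus at least $15/16-1/n-1/8\ge3/4$. Some type has loss at least $3b/8$, where $b=B(x)/34$. ∎

## D Proof of Theorem 4

Fix the true type $\theta$, and define

$$\Phi(s)=\max_{j\in\Theta^{\rm train}}\{V_j(s)-\Lambda\|j-\theta\|\}.$$

The pool contains a type within $\delta$ of $\theta$, so Lemma 6 gives $\Phi\ge V_\theta-3B(\delta)$.

Suppose the rule selects $k$ at $s$, and put $x=\|k-\theta\|$. Since $\|\theta_t-\theta\|\le\epsilon$,

$$V_k(s)-\Lambda x\ge\Phi(s)-2\Lambda\epsilon.\tag{3}$$

Together with $V_k\le V_\theta+B(x)$, this gives

$$\Lambda x\le B(x)+3B(\delta)+2\Lambda\epsilon.$$

If $x\ge\delta$, then $B(x)\le\Lambda x/2$, and so $x\le3\delta+4\epsilon$. In all cases, $x\le7\delta$.

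For $a=\pi_k(s)$, use $\Phi\ge V_k-\Lambda x$, Lemma 6(2), and (3):

$$(R_\theta+\gamma T_\theta\Phi)(s,a)\ge V_k(s)-\frac{B(x)}H-\Lambda x\ge\Phi(s)-2\Lambda\epsilon-\frac{7B(\delta)}H.$$

Summing with discounting, the expected return is at least $\Phi(s_1)-2\Lambda\epsilon H-7B(\delta)$. Since $2\Lambda\epsilon H=4B(\delta)$, the loss is at most $14B(\delta)$. ∎

## E Proof of Theorem 5

Note that $L\ge2$ and $\lambda\epsilon=1/(44\sqrt{HL})$. We omit the subscript $\theta$ when the type is fixed.

### E.1 The weights are local

**Lemma 10.** *For every $\theta\in\Theta$, the matrix $K$ is nonnegative with row sums at most $1$. Moreover, for every $s$,*

$$\sum_kw_k\|k-\theta\|\le3\delta,\qquad\sum_kq_k(s,\theta)\|k-\theta\|\le2L\delta.$$

*Proof.* By volume comparison, at most $(2i+1)^d\le3^{di}$ pool types lie within $i\delta$ of $\theta$. By maximality, at least one lies within $\delta$. Therefore

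$$\sum_kw_ke^{\lambda\|k-\theta\|/2}\le e^{4d}\sum_{i\ge1}3^{di}e^{-2d(i-1)}\le e^{6d}.$$

By Jensen's inequality, any distribution $\nu$ on the pool with $\nu_k\le Mw_k$ satisfies

$$\sum_k\nu_k\|k-\theta\|\le(3+\tfrac12\ln M)\,\delta.\tag{4}$$

Taking $\nu=w$ proves the first distance bound.

Let $r_k(s)=R_k(s,\pi_k(s))$. Lemma 6(2) gives

$$a_{jk}\le(\mathrm{Id}-\gamma P_k)V_j-r_k+B(\|j-k\|)/H.$$

Applying $G_k$ yields

$$G_ka_{jk}\le V_j-V_k+B(\|j-k\|)\le2B(\|j-k\|).$$

By concavity, the average of this bound under $w_jw_k$ is at most $2B(6\delta)=\Delta$. This proves the claim about $K$.

It follows that $\rho$ has total mass at most $2$. With $\mu=\sum_k\mu_k$,

$$\mu(s)\ge\rho(s)\ge1/|S|,\qquad\sum_s\mu_k(s)\le2Hw_k.\tag{5}$$

Hence $q_k(s,\theta)\le e^Lw_k$, and (4) gives the second distance bound. ∎

### E.2 The policy is stable

**Lemma 11.** *If $\|\theta'-\theta\|\le\epsilon$, then for all $k$ and $s$,*

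$$\left|\frac{q_k(s,\theta')}{q_k(s,\theta)}-1\right|\le\sqrt{L/H}\le1.$$

*Proof.* Each weight $w_k$ changes by a factor of at most $e^{2\lambda\epsilon}$. Hence $K_{\theta'}\le e^{4\lambda\epsilon}K_\theta$ entrywise.

Fix $s$, and let $J$ be a random integer with $\Pr[J=i]=2^{-i}(uK_\theta^i)(s)/\rho_\theta(s)$. Then

$$\mathbb E(3/2)^J\le|S|\sum_{i\ge0}(3/4)^i\le e^L.$$

Since $4\lambda\epsilon/\ln(3/2)\le10\lambda\epsilon\le1$, Jensen's inequality gives

$$\rho_{\theta'}(s)/\rho_\theta(s)\le\mathbb Ee^{4\lambda\epsilon J}\le e^{10\lambda\epsilon L}.$$

Thus $\mu_{\theta',k}\le e^{11\lambda\epsilon L}\mu_{\theta,k}$. The same holds with $\theta$ and $\theta'$ exchanged. The ratio in the lemma therefore lies in $[e^{-\xi},e^\xi]$, where $\xi=22\lambda\epsilon L=\frac12\sqrt{L/H}$. Finally, $e^\xi-1\le2\xi$ because $\xi\le1/2$. ∎

### E.3 The policy does not linger

Fix the true type $\theta$. Choosing the estimates is itself a discounted MDP on the finite set $S$. It therefore suffices to consider stationary rules $\theta_t=g(s_t)$.

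Write $q_k(s)=q_k(s,\theta)$ and $q'_k(s)=q_k(s,g(s))$. Define

$$\bar P(s,\cdot)=\sum_kq_k(s)P_k(s,\cdot),\qquad P'(s,\cdot)=\sum_kq'_k(s)P_k(s,\cdot),\qquad\kappa(s)=\frac{\rho(s)}{\mu(s)}\le1.$$

**Lemma 12.** *At every state, $(\mathrm{Id}-\gamma P')^{-1}\kappa\le4L$.*

*Proof.* Summing $\mu_k=w_k\rho+\gamma\mu_kP_k$ over $k$ gives $\mu=\rho+\gamma\mu\bar P$. Put $M=\gamma\bar P\,\mathrm{diag}(e^\kappa)$. Then

$$(\mu M)(s)=(1-\kappa(s))e^{\kappa(s)}\mu(s)\le\mu(s).$$

Let $(X_t)$ be a chain started at $X_0=s$, and put $Z_t=\sum_{i=1}^t\kappa(X_i)$. By (5),

$$\gamma^t\,\mathbb E_{\bar P}\,e^{Z_t}=(M^t\mathbf 1)(s)\le\frac{\mu M^t\mathbf 1}{\mu(s)}\le2H|S|.$$

Let $N$ be independent of the chain, with $\Pr[N=t]=(1-\gamma)\gamma^t$ for $t\ge0$. By Cauchy–Schwarz,

$$\mathbb E_{\bar P}\,e^{Z_N/2}\le(1-\gamma)\sum_{t\ge0}\gamma^{t/2}\sqrt{2H|S|}\le e^{L/2}.$$

By Lemma 11, $|P'-\bar P|\le\sqrt{L/H}\,\bar P$ entrywise. Each row of $P'$ thus has $\chi^2$ divergence, and hence KL divergence, at most $L/H$ from the corresponding row of $\bar P$. Since $\mathbb EN\le H$, the chain rule bounds the KL divergence between the two laws of $(N,X_1,\dots,X_N)$ by $L$.

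The Donsker–Varadhan inequality now gives

$$\mathbb E_{P'}[Z_N/2]\le L+\ln\mathbb E_{\bar P}\,e^{Z_N/2}\le3L/2.$$

The quantity in the lemma equals $\kappa(s)+\mathbb E_{P'}Z_N\le1+3L\le4L$. ∎

### E.4 Putting it together

Let $P$, $r$ and $U$ be the transition matrix, expected reward and value of the executed policy in the true MDP. Thus $U=r+\gamma PU$. By Lemmas 6, 10 and 11, and concavity of $B$,

$$\|P(s,\cdot)-P'(s,\cdot)\|_1\le2B(2L\delta)/H^2.\tag{6}$$

Define

$$\bar V=\sum_jw_jV_j,\qquad h(s)=\sum_{j,k}w_jq'_k(s)a_{jk}(s).$$

Lemmas 6 and 10 give

$$V_\theta\le\bar V+B(3\delta),\qquad\bar V-r-\gamma P\bar V\le h+B(3\delta)/H.$$

The function $F=\bar V-U$ satisfies $|F|\le H$. Using (6),

$$(\mathrm{Id}-\gamma P')F\le h+\frac{B(3\delta)+2B(2L\delta)}H.$$

Consequently,

$$V_\theta-U\le(\mathrm{Id}-\gamma P')^{-1}h+2B(3\delta)+2B(2L\delta).\tag{7}$$

It remains to bound $h$. We have $q'_k\le2q_k$ and $\rho=u+\rho K/2$. Hence

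$$h(s)\le\frac2{\mu(s)}\sum_{j,k}w_j\mu_k(s)a_{jk}(s)=\frac{2\Delta\,(\rho K)(s)}{\mu(s)}\le4\Delta\,\kappa(s).$$

Substituting into (7), and using Lemma 12 and $\Delta\le12B(\delta)$, we obtain

$$V_\theta-U\le(192L+6+4L)B(\delta)\le200\,L\,B(\delta).\qquad∎$$
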